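# The Cost of Sequential Assignment in Random Flexible Multilines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a sequential design of a flexible multiline, the products are sorted by processing time and each line receives a consecutive group. We determine the order of the cost of this restriction on random instances with $N$ products and no demand splitting. Processing times are uniform, demands have a bounded density, both are bounded away from zero and infinity, and all are independent. When lines have a fixed positive cost, the best sequential design exceeds the optimum by $\Theta(N^{1/6})$ with high probability. Allowing each line to take one product out of sequence reduces the excess to $O(\log N)$. When lines are free, no fixed allowance achieves this: with at most $k$ such products per line, the excess is $\Theta(N^{1/(2k+3)})$ with high probability, for every fixed $k\ge0$. The main tool is a deterministic bound on the number of near-optimal paths in a graph whose arc costs satisfy a strong Monge inequality.

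---

A flexible multiline consists of parallel lines, each built from identical machines. Every product is made on exactly one line. A line runs at the processing time of its slowest product, called its *pivot*, and it needs a whole number of machines. Palekar and Raman (1993) proved that the problem **FMD2** of minimizing the cost of lines and machines is strongly NP-hard. Their heuristic starts from the best sequential design, which is found by a shortest path computation, and then moves some products backward to slower lines. On their instances with at most 20 products, the sequential design was 3.1% above the optimum on average, and the improved design was 0.4% above it. We ask how the loss from sequential assignment grows with the number of products, and how many backward moves are needed to recover it.

The model and the two theorems are stated in §1. In §2, we represent sequential designs as paths and count the near-optimal ones. The lower bounds are proved in §3. In §4, we give an algorithm that chooses lines with very little idle capacity, and in §5 we use it to prove the upper bounds. Some open questions are listed in §6.

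## 1 Introduction

We choose units in which a machine costs 1 and is available for one unit of time. The notation is as follows.

- $p_j$ = processing time of product $j$, indexed so that $p_1>p_2>\dots>p_N$
- $d_j$ = demand of product $j$
- $\theta$ = cost of a line, which is $F_1/F_2$ in the notation of Palekar and Raman
- $S_j=d_1+\dots+d_{j-1}$, for $1\le j\le N+1$
- $W=\sum_j p_jd_j$
- $\langle x\rangle=\lceil x\rceil-x$

A *design* is a partition of the products into lines. The *load* $x$ of a line is its total demand multiplied by the processing time of its pivot. The line costs $\theta+\lceil x\rceil$, and its *waste* is $\langle x\rangle$. If a design has $L$ lines and total waste $U$, and $\pi(j)$ is the pivot of the line that makes product $j$, then its cost is

$$Z=\theta L+W+\sum_{j=1}^N\big(p_{\pi(j)}-p_j\big)d_j+U. \tag{1}$$

Let the pivots be $1=i_0<i_1<\dots<i_{L-1}$, and set $i_L=N+1$. Line $l$ has pivot $i_{l-1}$ and *segment* $[i_{l-1},i_l)$. A product on line $l$ is *backward* if it lies in a later segment. These products give rise to the "b-arcs" of Palekar and Raman. A design without backward products is *sequential*. We compare the following values.

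- $Z^*$ = minimum cost of a design
- $Z_k$ = minimum cost of a design with at most $k$ backward products on each line
- $LB1$ = minimum of the *fractional cost* $Z-U$ over all designs

Thus $LB1\le Z^*\le\dots\le Z_1\le Z_0$, and $Z_0$ is the cost of the best sequential design. If $\theta=0$, then $LB1=W$.

Throughout, instances are generated as follows.

**(A1)** Before sorting, the processing times are independent and uniform on $[a,b]$, where $0<a<b$.

**(A2)** The demands are independent of each other and of the processing times. They have a common bounded density $f$ supported in $[d_{\min},d_{\max}]$, where $d_{\min}>0$.

This includes the continuous analogue of the demand mixture used by Palekar and Raman. Positive constants $c,C$ depend only on $a,b,f,\theta,k$ and may change from one use to the next. We take $N$ sufficiently large, and write *whp* for "with probability tending to one as $N\to\infty$."

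**Theorem 1.** *Assume (A1) and (A2), and fix $\theta>0$. Then whp*

*(a)* $cN^{1/6}\le Z_0-LB1\le CN^{1/6}$;

*(b)* $Z_1-LB1\le C\log N$.

*Consequently $Z_0-Z^*=\Theta(N^{1/6})$ whp. A design satisfying (b) is found whp in $O(N^2)$ arithmetic operations, by an algorithm whose parameters depend on $a,b,f,\theta$.*

**Theorem 2.** *Assume (A1) and (A2), let $\theta=0$, and fix an integer $k\ge0$. Then whp*

$$cN^{1/(2k+3)}\le Z_k-W\le CN^{1/(2k+3)}.$$

*Consequently $Z_k-Z^*=\Theta(N^{1/(2k+3)})$ whp.*

The last assertion follows from $W\le Z^*\le Z_{k+1}$ and the upper bound for $k+1$.

The exponents have an informal explanation. For $\theta>0$ there are about $\sqrt N$ lines. Moving a pivot by up to $w$ positions costs about $w^2/N+\sqrt{w/N}$, and the $w$ choices reduce the waste of a line to about $1/w$. All three terms agree at $w=N^{1/3}$. For $\theta=0$, a line with $m$ products contributes about $m^2/N$ to the sum in (1). At the same price it can fetch a backward product from $m^2$ positions away. It therefore has about $m^{2k+1}$ choices, and the balance is $m^2/N=m^{-(2k+1)}$.

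We know of no earlier asymptotic analysis of **FMD2**. Charging one wasted machine to each line gives only $Z_0-LB1=O(\sqrt N)$. Chakravarty, Orlin and Rothblum (1985) give conditions under which consecutive partitions are exactly optimal, whereas here the rounding destroys that property. Our upper bounds follow the idea of repairing a fractional optimum with a well-fitting set of random items, as in Lueker (1982) and Dyer and Frieze (1992). Our lower bounds leave some coefficients with bounded densities unrevealed, as in Beier and Vöcking (2006). The additional difficulty is that about $\sqrt N$ interacting pivots are optimized together. Related work on that aspect is credited in §2 and §5.3.

## 2 Problem Representation

Returning a backward product to the line of its own segment does not increase the fractional cost. Hence $LB1$ is attained by a sequential design, as Palekar and Raman observed. We identify a sequential design with the path $\Omega=(i_0,\dots,i_L)$ from $1$ to $N+1$. Its fractional cost and its *excess* are

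$$\Phi(\Omega)=\sum_{l=1}^L\Big[\theta+p_{i_{l-1}}\big(S_{i_l}-S_{i_{l-1}}\big)\Big],\qquad \Delta(\Omega)=\Phi(\Omega)-LB1 .$$

Let $\tau=\lceil\log^2N\rceil$. An instance with processing times in $[a,b]$ and demands in $[d_{\min},d_{\max}]$ is *regular* if

$$\frac{(b-a)(j-i)}{2N}\le p_i-p_j\le\frac{2(b-a)(j-i)}{N}\qquad\text{whenever } j-i\ge\tau. \tag{2}$$

In a regular instance, $p_i-p_j\le C\max(j-i,\tau)/N$ for all $i<j$. Under (A1), $(p_i-p_j)/(b-a)$ has the law of the $(j-i)$th smallest of $N$ uniform variables on $[0,1]$. Chernoff's bound shows that (2) fails for a given pair with probability at most $2e^{-c\tau}$. The random instance is therefore regular whp.

**Lemma 1.** *Let $\theta>0$. There are constants $\kappa,K>0$ such that the following hold in every regular instance.*

*(i) If a path minimizes $\Phi$, or minimizes $Z$ among sequential designs, each of its lines has at most $K\sqrt N/2$ products.*

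*(ii) If a path minimizes $\Phi$, each of its lines has at least $\kappa\sqrt N$ products.*

*(iii) If all lines of $\Omega$ have at most $K\sqrt N$ products, then at most $1+4\Delta(\Omega)/\theta$ of them have fewer than $\lceil N^{2/5}\rceil$ products.*

PROOF: Splitting the line $[i,j)$ at $h$ reduces the total load by $(p_i-p_h)(S_j-S_h)$. For a line of $t\ge2\tau$ products split in the middle, this is at least $ct^2/N$. The split adds $\theta$ to the line costs and less than 2 to the waste. This proves (i).

Merging adjacent lines $[i,h)$ and $[h,j)$ saves $\theta$ and adds at most $C\max(h-i,\tau)(j-h)/N$ to the load. In a path that minimizes $\Phi$, this quantity is at least $\theta$. Together with (i), this gives (ii).

For (iii), suppose that there are $s$ such short lines. Merging one with its predecessor reduces $\Phi$ by $\theta-o(1)\ge\theta/2$. Using either the even or the odd line numbers, we can make at least $(s-1)/2$ disjoint merges. Hence $\Delta(\Omega)\ge\theta(s-1)/4$. $\square$

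For $\theta>0$, call an arc $(i,j)$ *admissible* if $0<j-i\le K\sqrt N$, and call a path admissible if all its arcs are. An admissible path has at least $\sqrt N/K$ lines. From now on,

$$w=\lceil N^{1/3}\rceil .$$

The next result says that, on average, a near-optimal path has only $O(w)$ choices for each pivot. It involves no randomness. It starts from the fact that the Monge inequality confines arcs of small reduced cost to a thin monotone set. Carlier, Pegon and Tamanini (2023) use this fact for a single transport cost. Here the estimates must be multiplied along a path, and an individual node may have many more than $w$ cheap successors.

**Proposition 1.** *Let $\theta>0$ and $\beta>0$. There is a constant $C_\beta$ such that, in every regular instance and for every $L$,*

$$\sum_\Omega e^{-\beta w\Delta(\Omega)}\le (C_\beta w)^L,$$

*where the sum is over the admissible paths with $L$ lines.*

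PROOF: Let $V(i)$ be the least fractional cost of a path from $i$ to $N+1$. For $i<j$, define the reduced cost

$$r(i,j)=\theta+p_i(S_j-S_i)+V(j)-V(i)\ge0 .$$

The reduced costs along $\Omega$ sum to $\Delta(\Omega)$. For $i'\le i<j'\le j$,

$$r(i,j')+r(i',j)=r(i,j)+r(i',j')+(p_{i'}-p_i)(S_j-S_{j'})\ \ge\ (p_{i'}-p_i)(S_j-S_{j'}). \tag{3}$$

For an integer $t\ge1$, let $\mathcal E_t$ be the set of admissible arcs with $r\le t/w$. Given $(i,j)\in\mathcal E_t$, let $\rho^-$ and $\rho^+$ count the arcs $(i,j')\in\mathcal E_t$ with $j'\le j$ and with $j'\ge j$, respectively. Let $\gamma^-$ and $\gamma^+$ count the arcs $(i',j)\in\mathcal E_t$ with $i'\le i$ and with $i'\ge i$. We claim that

$$\rho^-\gamma^-\le Ctw^2,\qquad \rho^+\gamma^+\le Ctw^2. \tag{4}$$

For the first inequality, take the smallest $j'$ and the smallest $i'$ that are counted. Then $\rho^-\le j-j'+1$ and $\gamma^-\le i-i'+1$, and both counts are at most $K\sqrt N$. If $j-j'<\tau$ or $i-i'<\tau$, their product is at most $\tau K\sqrt N\le Cw^2$. Otherwise, (2) and (3) give

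$$\rho^-\gamma^-\le4(j-j')(i-i')\le CN(p_{i'}-p_i)(S_j-S_{j'})\le CNt/w\le Ctw^2 .$$

For the second inequality, take the largest $j'$ and $i'$. The arc $(i',j)$ is then nested in $(i,j')$, and the same argument applies.

On $\mathcal E_t$, put $Q_t(i,j)=(\rho^-\rho^+)^{-1/2}$ and $Q'_t(i,j)=(\gamma^-\gamma^+)^{-1/2}$. If $n$ arcs of $\mathcal E_t$ leave $i$, convexity gives

$$\sum_jQ_t(i,j)=\sum_{s=1}^n\frac1{\sqrt{s(n+1-s)}}\le\int_0^{n+1}\frac{dx}{\sqrt{x(n+1-x)}}=\pi .$$

Likewise, $\sum_iQ'_t(i,j)\le\pi$.

Now give each admissible arc the level $t=\lfloor wr(i,j)\rfloor+1$, and set $Q=t^{-2}Q_t$ and $Q'=t^{-2}Q'_t$ on that arc. The row sums of $Q$ and the column sums of $Q'$ are at most $\pi\sum_tt^{-2}<6$. By (4), $\sqrt{QQ'}\ge ct^{-5/2}/w$. Therefore

$$e^{-\beta wr}\le e^{-\beta(t-1)}\le C'_\beta\,w\sqrt{QQ'}$$

for a constant $C'_\beta$. Multiply along each path and apply the Cauchy–Schwarz inequality:

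$$\sum_\Omega e^{-\beta w\Delta(\Omega)}\le(C'_\beta w)^L\Big(\sum_\Omega\prod_{\text{arcs}} Q\Big)^{1/2}\Big(\sum_\Omega\prod_{\text{arcs}} Q'\Big)^{1/2}.$$

The first sum on the right is at most $6^L$, because all paths start at $1$. The second is at most $6^L$, because all paths end at $N+1$. $\square$

## 3 Lower Bounds

Both lower bounds use the following observation. For $p\in[a,b]$, the variable $pd_j$ has a bounded density on an interval of bounded length. Hence:

**Remark 1.** *For every $p\in[a,b]$ and every real $D$, the variable $\langle pd_j+D\rangle$ has density at most $C$.*

### 3.1 Costly Lines

**Proposition 2.** *If $\theta>0$, there is a constant $\varepsilon>0$ such that whp $Z_0>LB1+\varepsilon N^{1/6}$.*

PROOF: Fix processing times that satisfy (2). Mark the products whose indices are multiples of $\lceil N^{2/5}\rceil$. Form a second instance $I'$ by replacing the marked demands with independent copies, and let $\Delta'$ denote excess in $I'$.

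On an admissible path, $p_{\pi(j)}-p_j\le C/\sqrt N$ for every $j$. By (1), the replacement changes $\Phi-W$ by at most $CN^{3/5}/\sqrt N=CN^{1/10}$. The minimizers of $\Phi$ in both instances are admissible. Thus $|\Delta-\Delta'|\le CN^{1/10}$ on all admissible paths.

Suppose that $Z_0\le LB1+\varepsilon N^{1/6}$, where $\varepsilon\le1$. The best sequential design is admissible, and its excess and waste are each at most $\varepsilon N^{1/6}$. It is therefore a *candidate*, by which we mean an admissible path with $\Delta'\le2N^{1/6}$.

Condition on $I'$. This fixes the candidates, while the original marked demands remain independent with density $f$. By Proposition 1 with $\beta=1$, and since $L\ge\sqrt N/K$, the number of candidates with $L$ lines is at most

$$e^{2wN^{1/6}}(Cw)^L\le(C_1w)^L .$$

Fix one of them. By Lemma 1(iii), applied to $I'$, the number $n$ of its lines that contain a marked product is at least $L-CN^{1/6}\ge L/2$. Condition on all demands except one marked demand in each of these lines. By Remark 1, their wastes are then independent with densities at most $C$. The probability that they sum to at most $\varepsilon N^{1/6}$ is at most

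$$\frac{(C\varepsilon N^{1/6})^n}{n!}\le\Big(\frac{C_2\varepsilon}{w}\Big)^n\le\Big(\frac{2C_2\varepsilon}{w}\Big)^L .$$

The last step uses $(L-n)\log w=o(L)$. Choose $\varepsilon$ with $2C_1C_2\varepsilon\le1/2$. The probability that some candidate has waste at most $\varepsilon N^{1/6}$ is then at most $\sum_{L\ge\sqrt N/K}2^{-L}=o(1)$. $\square$

### 3.2 Free Lines

**Proposition 3.** *If $\theta=0$ and $k\ge0$ is fixed, then whp $Z_k-W\ge cN^{1/(2k+3)}$.*

PROOF: Fix processing times that satisfy (2). Put $m=\varepsilon N^{1/(2k+3)}$ and $\beta=N/m^2$, with $\varepsilon$ to be chosen. A design is specified by the lengths of its segments and by the backward products of each line.

Let $\sigma(j)$ be the first product of the segment containing $j$. Since $p_{\pi(j)}\ge p_{\sigma(j)}$, equation (1) gives

$$Z-W\ge\frac{d_{\min}}2\sum_j\big(p_{\sigma(j)}-p_j\big)+\frac{d_{\min}}2\sum_{j\text{ backward}}\big(p_{\pi(j)}-p_j\big)+U .$$

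A segment of length $t\ge4\tau$ contributes at least $ct^2/N$ to the first term. A backward product at distance $u\ge\tau$ from its pivot contributes at least $cu/N$ to the second. For a fixed design, the wastes of the lines are independent, so Remark 1 gives $\mathbb E\,e^{-\beta U}\le(C/\beta)^L$.

Let $\phi(t)=1$ for $t<4\tau$, and $\phi(t)=e^{-ct^2/m^2}$ otherwise. Let $\psi(u)=1$ for $u<\tau$, and $\psi(u)=e^{-cu/m^2}$ otherwise. The segment lengths sum to $N$. Summing over all designs with at most $k$ backward products per line, we obtain

$$\mathbb E\sum e^{N/m-\beta(Z-W)}\le\sum_{L\ge1}\bigg[\frac C\beta\Big(\sum_{t\ge1}e^{t/m}\phi(t)\Big)\Big(1+\sum_{u\ge1}\psi(u)\Big)^k\bigg]^L .$$

Since $m\ge\tau$, the bracket is at most $C\beta^{-1}m\cdot m^{2k}=C\varepsilon^{2k+3}$. For small $\varepsilon$ this is at most $1/2$, and the expectation is at most 1. A design with $Z-W\le m/2$ would contribute at least $e^{N/(2m)}$ to the sum. By Markov's inequality, whp there is no such design. $\square$

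## 4 A Heuristic Algorithm

All three upper bounds come from one algorithm. We first isolate the randomness that it uses.

The convolution $f*f$ is continuous, so it is bounded below on some interval. Convolving further, we find an integer $\nu$ and a number $y$ such that the $\nu$-fold convolution $f_\nu$ is at least $c$ on $[y-1/a,\,y+1/a]$.

Divide the products into consecutive *chunks* of $2\nu$, with fewer than $2\nu$ left over at the end. The *center* of a chunk is its $(\nu+1)$st product. A chunk is *good* if its total demand $T$ is within $1/a$ of $2y$. Let $\mathcal G$ consist of the processing times, the chunk totals and the leftover demands.

Given $\mathcal G$, the chunks are independent. In a good chunk, the sum of the first $\nu$ demands has conditional density

$$f_\nu(x)f_\nu(T-x)/f_{2\nu}(T)\ge c\qquad\text{for }|x-T/2|\le1/(2a),$$

because $f_{2\nu}\le\sup f$. The lower bound on the numerator also shows that each chunk is good with probability at least $c$. With Chernoff's bound, this gives:

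**Remark 2.** *Given $\mathcal G$, the values $S_j$ at the centers of good chunks are independent, and each has density at least $c$ on an interval of length $1/a$. Moreover, whp every interval of $t\ge C\log N$ consecutive products contains at least $ct$ good chunks.*

### 4.1 Closing the Lines

The algorithm receives disjoint *windows* $J_1<\dots<J_{L-1}$, each a union of consecutive chunks. It also receives a set $\Lambda\subseteq\{1,\dots,L-1\}$ and a *pool* for each $l\in\Lambda$. This pool consists of $k$ disjoint groups of products, which lie after $J_l$ and outside all windows. A *pool sum* is the total demand of $k$ products, one from each group. When $k=0$, the only pool sum is 0.

Algorithm **CloseLines**

*Step 0:* Set $j_0=1$ and $l=1$.

*Step 1:* Choose a center $j_l$ in $J_l$ and, if $l\in\Lambda$, one unassigned product from each group of the pool. Line $l$ consists of these pool products and all unassigned products in $[j_{l-1},j_l)$. Make the choice that minimizes its waste.

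*Step 2:* Set $l\leftarrow l+1$. If $l<L$, go to Step 1. Otherwise, put the remaining products on line $L$ and stop.

The resulting design has pivots $j_0,\dots,j_{L-1}$ and at most $k$ backward products per line.

**Proposition 4.** *Let the windows and pools be determined by $\mathcal G$ and by auxiliary data that are conditionally independent of the demands given $\mathcal G$. Suppose that whp the following hold.*

*(i) $L\ge\log N$, and every window contains at least $n$ good chunks.*

*(ii) For each $l\in\Lambda$, whichever pool products the earlier lines take, the remaining pool sums include $Y$ numbers at mutual distance at least $\delta$, where $0<\delta\le1$.*

*If $nY\delta\ge C_3\log N$ for a suitable constant $C_3$, then whp **CloseLines** has total waste at most $CL/(nY)+L-|\Lambda|$.*

PROOF: Condition on $\mathcal G$, the auxiliary data and all demands outside the windows. These determine whether (i) and (ii) hold, and we assume that they do. The chunks inside the windows retain their conditional laws given $\mathcal G$. Reveal the windows in order.

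Let $l\in\Lambda$. Before $J_l$ is revealed, we know $p=p_{j_{l-1}}$ and the available pool sums. Choosing center $j$ and pool sum $z$ gives the load $p(D+S_j+z)$, where $D$ is already known. In particular, $D$ does not depend on $j$, because no pool product lies in a window.

The waste is at most $x$ if $S_j$ lies, modulo $1/p$, in the interval $[-D-z-x/p,\,-D-z]$. For $x\le a\delta$, the intervals belonging to the $Y$ separated sums have disjoint interiors. They lie in an interval of bounded length, on which reduction modulo $1/p$ is at most $C$-to-one. Their image therefore has measure at least $cYx$.

Since $1/a\ge1/p$, Remark 2 shows that each good center succeeds with probability at least $cYx$, independently. Thus the waste $U_l$ of line $l$ satisfies

$$\Pr(U_l>x\mid\text{past})\le e^{-\lambda x}\quad\text{for }0\le x\le a\delta,\qquad\text{where }\lambda=cnY .$$

For large $C_3$, whp $U_l\le a\delta$ for all $l\in\Lambda$. Also $\mathbb E\big[e^{\lambda\min(U_l,a\delta)/2}\mid\text{past}\big]\le2$. Hence $\sum_{l\in\Lambda}\min(U_l,a\delta)\le2L/\lambda$, except with probability at most $(2/e)^L$. Every other line has waste less than 1. $\square$

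### 4.2 Supply of Pool Sums

**Lemma 2.** *Let $k\ge1$, and fix $k$ disjoint groups of $M$ products each. With probability at least $1-e^{-cM}$, after any $cM$ or fewer products are removed, the pool sums include at least $cM^k$ numbers at mutual distance at least $M^{-k}$.*

PROOF: Divide the real line into cells of length $M^{-k}$. Let $H$ be the number of cells containing a pool sum. Let $X$ count the ordered pairs of selections whose sums lie in the same cell.

Two distinct selections share a cell with probability at most $M^{-k}\sup f$. To see this, condition on every demand except one that occurs in only one of them. Hence $\mathbb EX\le CM^k$. The Cauchy–Schwarz inequality gives $H\ge M^{2k}/X$, and Jensen's inequality then gives $\mathbb EH\ge cM^k$.

McDiarmid (1989) shows that a function of $n$ independent variables, each of which can change it by at most $\eta$, falls $x$ below its mean with probability at most $e^{-2x^2/(n\eta^2)}$. Here $n=kM$ and $\eta=M^{k-1}$. So $H\ge\mathbb EH/2$ with probability at least $1-e^{-cM}$.

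Removing a product empties at most $M^{k-1}$ cells. For a small enough constant $c$, half of the occupied cells therefore survive the removals. Keep the surviving cells of the more frequent parity, and take one sum from each. $\square$

## 5 Upper Bounds

### 5.1 Free Lines

PROOF OF THEOREM 2: The lower bound is Proposition 3. For the upper bound, let $m$ be the least multiple of $2\nu$ that is at least $N^{1/(2k+3)}$. Divide the products into consecutive runs of length $m$. Put $L=\lfloor N/(2m)\rfloor+1$, and let $J_l$ be run number $2l$.

The pool of line $l$ consists of the $km$ odd-numbered runs that follow $J_l$, divided into $k$ groups of $M=m^2$ products. Let $\Lambda$ contain those $l<L$ for which these runs exist. Then $L-|\Lambda|\le km+2$.

A pool meets the pools of at most $km$ earlier lines, so at most $k^2m=o(M)$ of its products are taken before it is used. By Remark 2 and Lemma 2, Proposition 4 applies with $n=cm$, $Y=cm^{2k}$ and $\delta=m^{-2k}$. For $k=0$, we take $Y=\delta=1$. Thus whp

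$$U\le C\,\frac{N/m}{m^{2k+1}}+km+2\le Cm .$$

Each product that is not backward lies within $3m$ positions of its pivot. The at most $kL$ backward products lie within $Cm^2$ positions of theirs. By (2), the sum in (1) is at most $CN(m/N)+CkL(m^2/N)\le Cm$. Hence $Z_k-W\le Cm$. $\square$

### 5.2 One Backward Product per Line

Let $\theta>0$ from now on. A *companion* is an instance with the same data $\mathcal G$ and with demands in $[d_{\min},d_{\max}]$. Its partial sums satisfy $|S_j-S'_j|\le2\nu d_{\max}$ and $S'_{N+1}=S_{N+1}$. For every path $\Omega=(i_0,\dots,i_L)$, summation by parts gives

$$|\Phi(\Omega)-\Phi'(\Omega)|=\Big|\sum_{l=1}^{L-1}\big(S_{i_l}-S'_{i_l}\big)\big(p_{i_{l-1}}-p_{i_l}\big)\Big|\le2\nu d_{\max}b. \tag{5}$$

PROOF OF THEOREM 1(b): Form a companion by replacing each demand with the average in its chunk. Let $\Omega'=(i_0,\dots,i_L)$ minimize $\Phi'$. This path is determined by $\mathcal G$, and (5) gives $\Phi(\Omega')\le LB1+C$. Whp the companion is regular, so Lemma 1 applies to $\Omega'$.

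Let $J_l$ be the union of the chunks contained in $[i_l,\,i_l+C_4\log N]$. Let the pool of line $l$ be the $M=\lfloor\kappa\sqrt N/2\rfloor$ products immediately after this interval, taken as one group. These pools are disjoint and avoid the windows. Whp the conclusion of Lemma 2 holds simultaneously for all sets of $M$ consecutive products.

Proposition 4 therefore applies with $k=1$, $\Lambda=\{1,\dots,L-1\}$, $n=cC_4\log N$, $Y=cM$ and $\delta=1/M$, provided $C_4$ is large. Since $L\le CM$, whp the total waste is at most $C$.

Compared with $\Omega'$, no line has a longer cycle time. For each $l$, at most $C\log N$ products move from line $l+1$ to line $l$. Each of them adds at most $d_{\max}(p_{i_{l-1}}-p_{i_l})$ to the load. These differences telescope, so the fractional cost increases by at most $C\log N$.

Finding $\Omega'$ takes $O(N^2)$ operations, and **CloseLines** examines $O(LM\log N)=O(N\log N)$ choices. $\square$

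### 5.3 Sequential Assignment

It remains to show that the pivots of the fractional optimum can be moved by $w$ positions at small cost. This is not immediate, because the optimum could place its pivots where the data fluctuate unusually strongly.

Otto, Palmieri and Wagner (2025) meet a similar issue for curves that minimize a quadratic energy in a Brownian potential. They combine coarse graining, counting and an absorption argument, and they use an exact translation invariance of their model. Our proof has a similar outline, with Proposition 1 in place of that invariance.

Let $\Omega^*=(i_0,\dots,i_L)$ minimize $\Phi$. A *shift* is an integer vector $s$ with $s_0=s_L=0$ and $|s_l|\le w$ for all $l$. In a regular instance, Lemma 1 shows that $L\le\sqrt N/\kappa$ and that $\Omega^*+s$ is an admissible path whose lines have at least $\kappa\sqrt N/2$ products.

**Proposition 5.** *Whp every shift $s$ satisfies $\Delta(\Omega^*+s)\le CN^{1/6}$.*

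We need some notation for the proof. For $g\in\{0,1\}$, *grid $g$* consists of $1$, $N$, and the integers in $[2w+1,N-2w]$ that are congruent to $2gw$ modulo $4w$. Consecutive grid points $u<u'$ define a *block* $[u,u')$ of length between $2w$ and $6w$. If $7w\le i\le N-7w$, then for at least one of the grids the block containing $i$ satisfies $[i-w,i+w]\subseteq[u,u']$.

For a fixed grid, let $\hat p$ and $\hat S$ interpolate $p$ and $S$ linearly between grid points, with $\hat S_{N+1}=S_{N+1}$. They define a *smoothed instance*, with fractional cost $\hat\Phi$ and minimum $\hat\Phi^*$. For $i$ in the block $[u,u')$, put

$$\xi_g(i)=w^{-1/2}\max_{u\le j\le u'}\Big(N|p_j-\hat p_j|+|S_j-\hat S_j|\Big).$$

Let $\mathcal F_g$ consist of the processing times at the grid points, the multiset of demands in each block, and $d_N$. These data determine the smoothed instance. They also determine the event $\mathcal R_g$ that (2) holds for consecutive grid points. On $\mathcal R_g$ the smoothed instance is regular, and $\mathcal R_g$ holds whenever the original instance is regular.

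**Lemma 3.** *Given $\mathcal F_g$, the values of $\xi_g$ on distinct blocks are independent. On $\mathcal R_g$, each satisfies $\mathbb E[e^{\xi_g}\mid\mathcal F_g]\le C$.*

PROOF: Given $\mathcal F_g$, the blocks are independent. Within a block $[u,u')$ of length $n$, the interior processing times are the order statistics of $n-1$ uniform variables on an interval of length at most $Cw/N$. The demands are in uniformly random order.

The empirical distribution function of $n-1$ independent uniform variables deviates from the true one by more than $x$ with probability at most $2e^{-2(n-1)x^2}$ (Massart 1990). Thus $w^{-1/2}N\max_j|p_j-\hat p_j|$ exceeds $x$ with probability at most $Ce^{-cx^2}$.

For $0\le t\le n/2$, the sequence $(S_{u+t}-\hat S_{u+t})/(n-t)$ is a martingale (Serfling 1974). Its $t$th increment is the $t$th demand minus its conditional mean, divided by $n-t$, and so is at most $2d_{\max}/n$ in absolute value. A martingale that starts at zero and has at most $n$ increments bounded by $\eta$ reaches absolute value $x$ with probability at most $2e^{-x^2/(2n\eta^2)}$ (Hoeffding 1963). Apply this, and treat the other half of the block by reversing the order. It follows that $w^{-1/2}\max_j|S_j-\hat S_j|$ also exceeds $x$ with probability at most $Ce^{-cx^2}$. $\square$

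For the pivots of $\Omega^*$, put

$$\zeta_l=\xi_0(i_l)+\xi_1(i_l),\qquad \Xi=\sum_{l=1}^{L-1}\zeta_l .$$

**Lemma 4.** *In a regular instance, the following hold.*

*(i) Every shift satisfies $\Delta(\Omega^*+s)\le C(\sqrt N+\Xi)/w$.*

*(ii) If a shift keeps each of $i_1,\dots,i_{L-1}$ in its own block of grid $g$, then for that grid*

$$\hat\Phi(\Omega^*+s)-\hat\Phi^*\le C_5(\sqrt N+\Xi)/w .$$

PROOF: (i) For $1\le l<L$, put $x_l=p_{i_l+s_l}-p_{i_l}$ and $y_l=S_{i_l+s_l}-S_{i_l}$, and put $y_L=0$. Expanding $\Phi$ gives

$$\Delta(\Omega^*+s)=\sum_{l=1}^{L-1}\Big[x_l\big(S_{i_{l+1}}-S_{i_l}\big)+y_l\big(p_{i_{l-1}}-p_{i_l}\big)+x_l(y_{l+1}-y_l)\Big]. \tag{6}$$

The last term in the bracket is at most $Cw^2/N\le C/w$ in absolute value. The coefficients of $x_l$ and $y_l$ in the first two terms are at most $C\sqrt N$ and $C/\sqrt N$.

Let $x_l^-$ and $y_l^-$ be the corresponding quantities for $-s$. For one of the grids, $\hat p$ and $\hat S$ are affine on $[i_l-w,i_l+w]$. Hence

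$$|x_l+x_l^-|\le4\zeta_l\sqrt w/N,\qquad|y_l+y_l^-|\le4\zeta_l\sqrt w .$$

Add (6) for $s$ and $-s$, and use $\sqrt{w/N}\le C/w$. This gives

$$\Delta(\Omega^*+s)+\Delta(\Omega^*-s)\le C(L+\Xi)/w .$$

Both terms on the left are nonnegative, which proves (i).

(ii) Write $j_l=i_l+s_l$. The same expansion gives

$$\hat\Phi(\Omega^*+s)-\Phi(\Omega^*+s)=\sum_{l=1}^{L-1}\Big[(\hat p_{j_l}-p_{j_l})\big(\hat S_{j_{l+1}}-\hat S_{j_l}\big)+(\hat S_{j_l}-S_{j_l})\big(p_{j_{l-1}}-p_{j_l}\big)\Big].$$

Since $\xi_g(j_l)=\xi_g(i_l)$, this is at most $C\Xi/w$. In view of (i), it remains to prove that $LB1\le\hat\Phi^*+C\sqrt N/w$.

Take a path that minimizes $\hat\Phi$. By Lemma 1, its lines have at least $\kappa\sqrt N$ products. Independently move each pivot other than 1 to one of the two grid points bounding its block, choosing the probabilities so that its mean position is unchanged. The order of the pivots is preserved.

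The functions $\hat p$ and $\hat S$ are affine on each block. So every term $\hat p_i\hat S_j$ of $\hat\Phi$ that involves two different nodes keeps its value in expectation. The expectation of each term $\hat p_i\hat S_i$ differs from its original value by at most $(p_u-p_{u'})(S_{u'}-S_u)\le Cw^2/N\le C/w$. Some outcome therefore has $\hat\Phi\le\hat\Phi^*+C\sqrt N/w$. All its pivots are grid points, so it has $\Phi=\hat\Phi$. $\square$

PROOF OF PROPOSITION 5: By Lemma 4(i), it suffices to show that whp $\Xi\le C\sqrt N$. Set $\beta=1/(4C_5)$ and fix a grid $g$. For each integer $n\ge\sqrt N/K$, define

$$B_n=\sum_{\Omega=(j_0,\dots,j_n)}\exp\Big(-\beta w\big(\hat\Phi(\Omega)-\hat\Phi^*\big)+\sum_{l=1}^{n-1}\xi_g(j_l)\Big).$$

The sum is over admissible paths with $n$ lines, each having more than $6w$ products. The pivots of such a path lie in distinct blocks. Apply Lemma 3, and then Proposition 1 to the smoothed instance. On $\mathcal R_g$, this gives $\mathbb E[B_n\mid\mathcal F_g]\le(Cw)^n$. By Markov's inequality and a union bound, whp

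$$B_n\le(2Cw)^n\qquad\text{for all }n\ge\sqrt N/K\text{ and both grids.}$$

At least $w^{L-1}$ shifts keep the pivots of $\Omega^*$ in their own blocks of grid $g$. Each resulting path occurs in $B_L$. By Lemma 4(ii),

$$w^{L-1}\exp\Big(-\tfrac14\big(\sqrt N+\Xi\big)+\sum_{l=1}^{L-1}\xi_g(i_l)\Big)\le B_L\le(2Cw)^L .$$

Taking logarithms gives $\sum_l\xi_g(i_l)\le\Xi/4+C\sqrt N$. Adding these inequalities for $g=0$ and $g=1$ gives $\Xi\le\Xi/2+C\sqrt N$. $\square$

PROOF OF THEOREM 1(a): The lower bound is Proposition 2. For the upper bound, form a companion by drawing all demands afresh from their conditional law given $\mathcal G$. The companion has the same distribution as the original instance. Proposition 5 therefore applies to the path $\Omega'=(i_0,\dots,i_L)$ that minimizes $\Phi'$.

Let $J_l$ be the union of the chunks contained in $[i_l-w,\,i_l+w]$. Run **CloseLines** on the original instance with $k=0$ and $\Lambda=\{1,\dots,L-1\}$, treating the companion as auxiliary data. Proposition 4 applies with $n=cw$ and $Y=\delta=1$. Whp the total waste is at most $CL/w+1\le CN^{1/6}$.

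The output is a sequential design $\Omega'+s$ for some shift $s$. By Proposition 5 and two applications of (5),

$$\Phi(\Omega'+s)\le\Phi'(\Omega'+s)+C\le\Phi'(\Omega')+CN^{1/6}\le LB1+CN^{1/6}.$$

Adding the waste proves (a). The assertion about $Z_0-Z^*$ follows from (a), (b) and $LB1\le Z^*\le Z_1$. $\square$

## 6 Conclusion

Under (A1) and (A2), the value of backward assignments depends sharply on whether lines have a cost. With a fixed positive line cost, sequential assignment loses $\Theta(N^{1/6})$ whp, and one backward product per line recovers all but $O(\log N)$ of this loss. The fractional bound $LB1$, and hence any stronger lower bound, is then within $O(\log N)$ of the optimum. With free lines, allowing $0,1,2,\dots$ backward products per line gives losses of order $N^{1/3},N^{1/5},N^{1/7},\dots$.

These results are asymptotic. They do not cover demands on a fixed lattice, or a line cost that varies with $N$. We do not know whether the logarithm in Theorem 1(b) can be removed, or whether $N^{-1/6}(Z_0-Z^*)$ converges to a constant.
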